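# Square factorizations of the standard random completely positive test matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for completely positive factorization are commonly tested on $A=BB^T$, where $B$ is an $n\times 2n$ matrix with independent half-normal entries, and they succeed with fewer than $2n$ columns. We prove that, with probability tending to one as $n\to+\infty$, such a matrix has an entrywise positive $n\times n$ factor. Its cp-rank is therefore $n$, the smallest possible value. The same holds for $n\times m$ matrices $B$ with $n/m\to y\in[0,1)$ whose entries are independent copies of a nonnegative Lipschitz function of a Gaussian variable, provided that their ratio of mean to standard deviation is at least $1.31$, or that $y$ is below a positive threshold depending on this ratio. The proof combines an iteration of rotation and clipping steps with a dimension-free theorem that turns approximate factorizations into exact ones without adding columns.

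**Key Words.** completely positive matrices, cp-rank, matrix factorization, random matrices, graph matrices

**AMS subject classification.** 15A23, 15B48, 60B20, 90C26

## 1 Introduction

The cone $\mathcal{CP}_n$ of *completely positive* matrices consists of the products $A=XX^T$ with $X\in\mathbb R_+^{n\times r}$. The least possible $r$ is the *cp-rank* $\operatorname{cpr}(A)$. Requiring a positive column in $X$ gives the *cp$^+$-rank*, and
$$\operatorname{rank}(A)\le\operatorname{cpr}(A)\le\operatorname{cpr}^+(A).$$
Iterative factorization methods fix $r$ in advance and can succeed only if $r\ge\operatorname{cpr}(A)$.

Groetzner and Dür [10, Section 7.8], Chen, Pong, Tan and Zeng [8], and Boţ and Nguyen [6] test their methods on
$$A:=|B_0|\,|B_0|^T,\qquad B_0\in\mathbb R^{n\times 2n}\text{ random},\tag{1.1}$$
with entrywise absolute values. We take the entries of $B_0$ to be independent and standard normal; uniform entries will be covered too. By construction, $\operatorname{cpr}(A)\le 2n$. Boţ and Nguyen run their projected gradient method with $r=1.5n+1$. They point out that this might be too few columns, and yet the method works [6, Numerical experiment 1]. Is this an effect of moderate dimensions, and what is the cp-rank of (1.1)?

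Genericity does not decide the question. The maximal cp-rank is asymptotic to $n^2/2$ (Bomze, Schachinger and Ullrich [5]), and it is attained on an open set [17, Proposition 4.2]. So and Xu [18] obtain $\operatorname{cpr}(A)=\operatorname{rank}(A)$ when all Gram vectors make an angle of at most $\arctan\big((\operatorname{rank}(A)-1)^{-1/2}\big)$ with their sum. For (1.1) these angles are close to $37^\circ$.

After scaling, (1.1) is the sum of a matrix $uu^T$, whose vector $u$ has entries close to $\kappa\approx1.32$, and a sample covariance matrix $C$. This links the question to Olevskii's problem of realizing a Gram matrix by uniformly bounded functions. Liehr, Taylor and Yu recently obtained the sharp bound $\|C\|_2^{1/2}$, and [22], where their result is reported, achieves a constant multiple of it with as few atoms as the rank. For (1.1), however, $\|C\|_2^{1/2}\to1+2^{-1/2}\approx1.71>\kappa$. We know of no earlier asymptotic upper bound below $2n$ for the cp-rank of (1.1).

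In this paper we prove that (1.1) satisfies
$$\operatorname{cpr}(A)=\operatorname{cpr}^+(A)=n$$
with probability tending to one. Theorem 11 gives the same conclusion for $n\times m$ factors with $n/m\to y\in[0,1)$ whose entries are independent copies of a nonnegative Lipschitz function of a Gaussian variable. It requires that the ratio $\kappa$ of mean to standard deviation be at least $1.31$, or that $y$ be small in terms of $\kappa$. The result is asymptotic. It concerns the existence of factors, and not the convergence of the methods above.

We look for a square factor of $C$ with entries larger than $-\kappa/\sqrt n$. The matrix $C^{1/2}$ nearly qualifies, because most of its mass lies on the diagonal. Its remaining entries are asymptotically normal, and for (1.1) a fraction of about $10^{-4}$ of them violates the bound. We remove these violations approximately by an iteration, and then exactly by a deterministic correction theorem.

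The iteration follows the idea of state evolution (Bolthausen [4]; see [7] for a free-probabilistic version). We analyze it with graph matrices [1] and Wick products [11], as Jones and Pesenti [12] do for vector iterations. That entrywise nonlinearities create free semicircular components is known from the work of Cheng and Singer [9] and of Speicher and Wendel [19]. We need a version that can be iterated and that allows non-Gaussian data, and we prove it below. The repeated truncation in the correction theorem is inspired by Lyubarskii and Vershynin [14].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of vectors. For $M\in\mathbb R^{n\times n}$ we set
$$|M|_\infty:=\sqrt n\max_{i,j}|M_{ij}|.$$
The identity matrix is $\mathbb I$, the all-ones vector is $\mathbf j_n$, and $w:=\mathbf j_n/\sqrt n$. An inequality between a matrix and a scalar is meant entrywise. For symmetric $M$, the matrix $\operatorname{cl}_{[r,s]}(M)$ is obtained by projecting its eigenvalues onto $[r,s]$.

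Throughout, $\zeta$ is a standard normal variable, and $G\in\mathbb R^{n\times n}$ has independent $N(0,1/n)$ entries. Constants $c$ do not depend on $n$ and may change from line to line. *With high probability* means with probability tending to one.

### 2.2 Probabilistic tools

Let $g,g'$ be independent standard Gaussian vectors. We use the following known facts.

**(T1)** If $F$ is real and $L$-Lipschitz, then $\mathbb P(|F(g)-\mathbb EF(g)|>t)\le2e^{-t^2/(2L^2)}$.

**(T2)** (Maurey–Pisier [16, Theorem 2.2]) If $F$ is a Lipschitz or polynomial map into a finite-dimensional normed space, then $\mathbb E\|F(g)-\mathbb EF(g)\|\le\frac\pi2\mathbb E\|DF(g)g'\|$.

**(T3)** If $\Lambda$ is linear with $\|\Lambda x\|_F\le Ln^{-1/2}\|x\|$, then $\mathbb E\|\Lambda g\|_*\le L\,\mathbb E\|G\|_*$ for every seminorm $\|\cdot\|_*$. Indeed, $LG$ has the law of $\Lambda g$ plus an independent centered Gaussian matrix.

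**(T4)** (Latała [13]) If $M$ has independent centered entries, then
$$\mathbb E\|M\|_2\le c\Big(\max_i\big(\textstyle\sum_j\mathbb EM_{ij}^2\big)^{1/2}+\displaystyle\max_j\big(\textstyle\sum_i\mathbb EM_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EM_{ij}^4\big)^{1/4}\Big).$$

**(T5)** In the Frobenius norm, $W\mapsto(WW^T)^{1/2}$ is $\sqrt2$-Lipschitz [2], an $L$-Lipschitz real function acts as an $L$-Lipschitz map on symmetric matrices, and $\exp$ is $1$-Lipschitz on antisymmetric matrices.

### 2.3 The random model

Let $f:\mathbb R\to\mathbb R_+$ be Lipschitz and nonconstant. Let $\mu$ and $\sigma^2$ be the mean and variance of $f(\zeta)$, and set $\kappa:=\mu/\sigma$. For $g\in\mathbb R^{n\times m}$ with independent standard normal entries, consider
$$A:=BB^T,\qquad B_{ij}:=f(g_{ij}),\qquad n/m\to y\in[0,1).\tag{2.1}$$
Define
$$Z_{ij}:=\frac{B_{ij}-\mu}{\sigma},\qquad \bar z:=\frac{Z\mathbf j_m}{m},\qquad W:=\frac{Z-\bar z\mathbf j_m^T}{\sqrt m}.$$
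Since $W\mathbf j_m=0$, we have
$$\widehat A:=\frac{A}{m\sigma^2}=uu^T+C,\qquad\text{where } u:=\kappa\mathbf j_n+\bar z,\quad C:=WW^T.\tag{2.2}$$
Finally, let $s_-:=(1-\sqrt y)/2$ and $S:=\operatorname{cl}_{[s_-,2]}(C^{1/2})$.

A sequence of random $n\times n$ matrices $U=U(g)$ is *equivariant* if $U(\Pi g)=\Pi U(g)\Pi^T$ for all permutation matrices $\Pi$. It is *admissible with constant $L$* if, in addition, $g\mapsto U(g)$ is $Ln^{-1/2}$-Lipschitz in the Frobenius norm.

**Lemma 1.** *The following statements are true:*

(i) *with high probability, $S=C^{1/2}$, $\|\bar z\|\le\log n$ and $\|\bar z\|_\infty\le n^{-1/2}\log n$; if $y=0$, then $\|S-\mathbb I\|_2\to0$ in probability;*

(ii) *$S$ and $S^{-1}$ are admissible;*

(iii) *if $U$ is admissible, then $\max_i|U_{ii}-\mathbb EU_{11}|\to0$ in probability; if also $\|U\|_2\le c$, then $\|Uw\|_\infty\le n^{-1/2}\log n$ with high probability.*

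*Proof.* (i) For $y>0$, the extreme eigenvalues of $ZZ^T/m$ and of $C$ converge to $(1\pm\sqrt y)^2$ (see [3, Chapter 5] and [21]). For $y=0$, we have $\|ZZ^T/m-\mathbb I\|_2\to0$ by [20, Theorem 4.6.1], and $C=ZZ^T/m-\bar z\bar z^T$. The remaining claims follow from $\mathbb E\|\bar z\|^2=n/m$ and (T1).

(ii) This follows from (T5).

(iii) The variables $U_{ii}$ are identically distributed, and so are the variables $(Uw)_i$. If $\|U\|_2\le c$, then $n\,\mathbb E(Uw)_1^2\le c^2$. Now apply (T1) and a union bound. $\square$

## 3 From approximate to exact factorizations

### 3.1 A dimension-free correction theorem

For a positive definite matrix $A$ we define the *defect* of $X\in\mathbb R^{n\times n}$ as
$$d(X):=\|A^{-1/2}XX^TA^{-1/2}-\mathbb I\|_2.$$

**Theorem 2.** *For every $K\ge1$ there exists $c_K>0$ with the following property. Let $n\ge3$ and $A=uu^T+C$, where $\|u\|_\infty\le K$ and $K^{-1}\mathbb I\preceq C\preceq K\mathbb I$. If $\delta\in(0,1]$ and $X_0\in\mathbb R^{n\times n}$ satisfy*
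$$\sqrt nX_0\ge\delta\qquad\text{and}\qquad d(X_0)\le c_K\delta^4,$$
*then $A=XX^T$ for some $X\in\mathbb R^{n\times n}$ with $\sqrt nX\ge\delta/2$.*

*Proof.* Constants in this proof depend only on $K$. We will show that, for all sufficiently small $\gamma>0$ and all $X$ with $d(X)\le\gamma$, there exists $X'$ with
$$d(X')\le\gamma/2\qquad\text{and}\qquad|X'-(1+16\gamma)^{-1/2}X|_\infty\le c\gamma^{1/4}.\tag{3.1}$$
Iterating (3.1) with $\gamma=2^{-k}c_K\delta^4$ decreases the lower bound $\delta$ by at most $c\,c_K^{1/4}\delta$ in total. For small $c_K$, any cluster point of the resulting bounded sequence is the desired factor.

*Step 1: an auxiliary norm.* Let $h:=C^{-1/2}u$ and
$$R:=C^{1/2}(\mathbb I+hh^T)^{1/2}=C^{1/2}+u\xi^T,$$
where $\xi$ is a multiple of $h$ with $\|\xi\|\le1$. Then $RR^T=A$, $\|R^{-1}\|_2\le\sqrt K$ and $\|R^{-1}u\|\le1$. Define
$$\|M\|_*:=\inf_E\big\{\gamma^{1/4}|R(M-E)|_\infty+\gamma^{-1}\|E\|_2\big\}.$$
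We claim that $\mathbb E\|G\|_*\le c$. Write $RG=C^{1/2}G+u(G^T\xi)^T$. The vector $G^T\xi$ has the law of $\|\xi\|G_1$, where $G_1$ is the first column of $G$. Thus (T3) gives
$$\mathbb E\|G\|_*\le\sqrt K\,\mathbb E\|R^{-1}G\|_*+\mathbb E\|R^{-1}uG_1^T\|_*.$$
Let $G'$ retain the entries of $G$ whose modulus exceeds $\gamma^{-1/4}n^{-1/2}$, and be zero elsewhere. Since $\mathbb E[\zeta^4;|\zeta|>\gamma^{-1/4}]\le c\gamma^4$, (T4) yields $\mathbb E\|G'\|_2\le c\gamma$. Choosing $E=R^{-1}G'$ in the first term and $E=R^{-1}u(G_1')^T$ in the second proves the claim.

*Step 2: a random correction.* Set $T:=R^{-1}X$, so that $d(X)=\|TT^T-\mathbb I\|_2$, and let
$$D:=(1+16\gamma)(T^TT)^{-1}-\mathbb I.$$
Then $T(\mathbb I+D)T^T=(1+16\gamma)\mathbb I$. For $\gamma\le1/18$, the eigenvalues $d_i$ of $D$ lie in $[14\gamma,18\gamma]$. Therefore
$$x_i:=\frac1{n-2}\Big(d_i-\frac{\operatorname{trace}(D)}{2n-2}\Big)\in\Big[0,\frac{54\gamma}n\Big]\qquad\text{and}\qquad\sum_{j\ne i}(x_i+x_j)=d_i.$$
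In an eigenbasis of $D$, let $H$ be antisymmetric, with independent centered Gaussian entries of variance $x_i+x_j$ above the diagonal. Then $\mathbb EH^2=-D$, so
$$\Delta:=H+\tfrac12(H^2+D)$$
is centered. By (T3), $\mathbb E\|H\|_2\le c\sqrt\gamma$. If $H'$ is an independent copy of $H$, then (T2), (T3) and Step 1 give
$$\mathbb E\|T\Delta\|_*\le\tfrac\pi2\,\mathbb E\big\|T\big(H'+\tfrac12(HH'+H'H)\big)\big\|_*\le c\sqrt\gamma\;\mathbb E(1+\|H\|_2)\,\mathbb E\|G\|_*\le c\sqrt\gamma.$$
By Markov's inequality, there exist a realization of $H$ and a matrix $E$ with
$$\|H\|_2\le c\sqrt\gamma,\qquad\|E\|_2\le c\gamma^{3/2},\qquad|R(T\Delta-E)|_\infty\le c\gamma^{1/4}.$$
For this realization,
$$(\mathbb I+\Delta)(\mathbb I+\Delta)^T=\mathbb I+H^2+D+\Delta\Delta^T=\mathbb I+D+O(\gamma^{3/2})$$
in the spectral norm. Hence $X':=(1+16\gamma)^{-1/2}\big(X+R(T\Delta-E)\big)$ has defect $O(\gamma^{3/2})$, and (3.1) follows. $\square$

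### 3.2 Splitting a random matrix

The next lemma will supply the spectral norm estimate required by Theorem 2.

**Lemma 3.** *Let $U$ be admissible with constant $L$. Assume that $\mathbb EU_{11}^2\to0$, and that $\sqrt nU_{12}$ is bounded in $L^2$ and converges in distribution to $s\zeta$. Let $\delta>0$ and $\eta:=\mathbb P(|s\zeta|>\delta)$. Then $U=F+N$, where*
$$|F|_\infty\le3\delta+o(1)\qquad\text{and}\qquad\|N\|_2\le cL\eta^{1/4}+o(1)$$
*in probability, and $c$ is an absolute constant.*

*Proof.* Choose an odd $C^1$ function $\varphi$ that vanishes on $[-2\delta,2\delta]$ and satisfies $0\le\varphi'\le1$ and $|x-\varphi(x)|\le3\delta$. Let $V$ and $\Xi$ have zero diagonals and off-diagonal entries
$$V_{ij}:=n^{-1/2}\varphi(\sqrt nU_{ij}),\qquad\Xi_{ij}:=\varphi'(\sqrt nU_{ij}).$$
Let $\varrho\le1$ be the largest row or column average of $\Xi$. Take a $\delta^{-1}$-Lipschitz function $\phi$ with $1_{\{|x|\ge2\delta\}}\le\phi\le1_{\{|x|>\delta\}}$. The averages $n^{-1}\sum_{j\ne i}\phi(\sqrt nU_{ij})$ and their column analogues dominate those of $\Xi$. They have expectation at most $\eta+o(1)$ and are $L/(\delta\sqrt n)$-Lipschitz in $g$. By (T1), $\mathbb E\varrho\le\eta+o(1)$.

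Almost everywhere, $DV(g)g'=\Xi\circ DU(g)g'$, where $\circ$ is the entrywise product. We apply (T2), and then (T3) and (T4) conditionally on $g$, with $G$ independent of $g$. This gives
$$\mathbb E\|V-\mathbb EV\|_2\le\tfrac\pi2L\,\mathbb E\|\Xi\circ G\|_2\le cL\,\mathbb E\varrho^{1/4}\le cL\eta^{1/4}+o(1).$$
By (T1), $\|V-\mathbb EV\|_2$ concentrates around its mean. Since $\varphi$ is odd, $|\mathbb EV|_\infty\to0$. By Lemma 1 (iii), $\|\operatorname{diag}(U)\|_2\to0$ in probability. It remains to take $N:=V-\mathbb EV+\operatorname{diag}(U)$. $\square$

## 4 A limit calculus for entrywise and spectral operations

In this section $y\in(0,1)$. We set $\|U\|_{(k)}:=(n^{-1}\mathbb E\operatorname{trace}|U|^k)^{1/k}$, and we write $U\approx V$ if $\|U-V\|_{(2)}\to0$. For equivariant $U$,
$$\|U\|_{(2)}^2=\mathbb EU_{11}^2+(n-1)\mathbb EU_{12}^2.\tag{4.1}$$

### 4.1 Diagrams

We consider bipartite graphs with *row* and *column* vertices, in which two row vertices are marked as the left and right *terminals*. Let $e$ be the path that joins the terminals through one column vertex. A *diagram* is a graph obtained from $e$ by repeated use of two operations:

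- *series composition* $\alpha\alpha'$, which glues the right terminal of $\alpha$ to the left terminal of $\alpha'$, creating a *junction*;
- *parallel composition* $\alpha\parallel\alpha'$, which glues the two left terminals and the two right terminals.

Diagrams are simple graphs, and we identify isomorphic ones. We denote by $|\alpha|$ the number of vertices, by $\alpha^T$ the diagram with exchanged terminals, and by $\langle\alpha,\alpha'\rangle$ the number of isomorphisms that preserve each terminal.

A diagram is *parallel* if it has the form $\alpha\parallel\alpha'$, and *prime* otherwise. A *letter* is either $e$ or a parallel diagram. The following facts are immediate by induction.

- Every vertex lies on a simple path between the terminals.
- A diagram is prime exactly when deleting its terminals leaves a connected graph. Every diagram is a parallel composition of primes, uniquely up to order.
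- Every diagram is a unique word in letters. The vertices that separate its terminals are the junctions of this word and the column vertices of its letters $e$.

Suppose that $\alpha$ has $n_\alpha$ nonterminal row vertices and $m_\alpha$ column vertices. Let $M_\alpha$ have zero diagonal and off-diagonal entries
$$(M_\alpha)_{ij}:=n^{-(n_\alpha+1)/2}m^{-m_\alpha/2}\sum_\phi\ \prod_{(x,x')\text{ edge of }\alpha}Z_{\phi(x)\phi(x')}.$$
Here $\phi$ labels the row vertices injectively by row indices and the column vertices injectively by column indices, and it gives the terminals the labels $i,j$. For the empty word we set $M_\varnothing:=\mathbb I$. We also write $\xi_\alpha:=\sqrt n(M_\alpha)_{12}$, and we assign the value $\xi=1$ to the empty parallel composition.

**Lemma 4.** *The following statements are true:*

(i) *for diagrams $\alpha,\alpha'$, we have $\mathbb E\xi_\alpha=0$ and $\mathbb E\xi_\alpha\xi_{\alpha'}\to\langle\alpha,\alpha'\rangle$;*

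(ii) *for every $k$, the sequences $\mathbb E|\xi_\alpha|^k$ and $\|M_\alpha\|_{(k)}$ are bounded;*

(iii) *for letters $\ell,\ell'$ and a possibly empty word $\omega$,*
$$M_\ell M_{\ell'\omega}\approx M_{\ell\ell'\omega}+\langle\ell^T,\ell'\rangle M_\omega+\sqrt y\,1_{\{\ell=\ell'=e\}}M_{e\omega};$$

(iv) *for primes $\alpha_0,\dots,\alpha_k$, up to an error tending to zero in $L^2$,*
$$\xi_{\alpha_0}\xi_{\alpha_1\parallel\cdots\parallel\alpha_k}=\xi_{\alpha_0\parallel\cdots\parallel\alpha_k}+\sum_{i=1}^k\langle\alpha_0,\alpha_i\rangle\,\xi_{\parallel_{j\ne0,i}\alpha_j}.$$

*Proof.* (i) Products of entries of $Z$ over different index sets are orthonormal. Two labelings give the same index set exactly when they differ by an isomorphism.

(ii) In a nonzero term of $\mathbb E\xi_\alpha^{2k}$, every label occurs at least twice. This proves the first bound.

For the second we use the standard count for graph matrices (compare [1]). A term of $\mathbb E\operatorname{trace}(M_\alpha M_\alpha^T)^k$ consists of $2k$ consecutive labeled copies of $\alpha$. It vanishes unless every edge, and thus every label, occurs in at least two copies. Charge $1/2$ to the first copy and $1/2$ to the last copy that contains a given label.

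In a copy other than the first and the last, follow a path between the terminals. One end occurs in an earlier copy, the other end occurs in a later copy, and each edge occurs earlier or later. Hence some label on the path occurs both earlier and later, and this copy is charged at most $(|\alpha|-1)/2$. The two remaining copies are charged at most $|\alpha|/2$ each. There are therefore at most $k(|\alpha|-1)+1$ labels, while the normalization is of order $n^{-k(|\alpha|-1)}$.

(iii) Expand the entry $(i,j)$ of the product, and group its terms according to which vertices of $\ell$ and $\ell'\omega$ receive equal labels. Each such pattern gives a multigraph with simple and double edges. Call a vertex *free* if its label is not fixed to be $i$ or $j$, and *closed* if it is free and all its edges are double. Let $V$, $\iota$ and $\nu\ge1$ be the numbers of free, closed and shared vertices. Closed vertices are shared.

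Write $Z_{ab}^2=1+(Z_{ab}^2-1)$ on each double edge and expand. Consider one resulting sum, in which $\iota'\le\iota$ free vertices are not touched by any centered factor. Summing over their labels gives a factor $O(n^{\iota'})$. The remaining $O(n^{V-\iota'})$ terms are each correlated with only $O(1)$ others. This sum therefore has $L^2$ norm
$$O(n^{(V+\iota')/2}).\tag{4.2}$$
In particular, a double edge with a closed end may be replaced by $1$, at the cost of an error $o(n^{(V+\iota)/2})$.

In view of (4.1), we multiply the entry by $\sqrt n$ if $i\ne j$. In both the diagonal and the off-diagonal case, the normalization is then of order $n^{-(V+\nu-1)/2}$. Thus the pattern contributes $O(n^{(\iota-\nu+1)/2})$. If all shared vertices were closed, they would exhaust the connected graph $\ell$, whose left terminal is not free. So $\iota\le\nu-1$, and only patterns with exactly one nonclosed shared vertex $z$ matter. In these patterns, every double edge has a closed end.

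The pattern with $\nu=1$ gives $M_{\ell\ell'\omega}$. Suppose that $\nu\ge2$, and let $\mathcal K\ne\emptyset$ be the set of closed vertices. It is a union of components of $\ell-z$. Every such component contains a terminal, and the left terminal is not closed. Hence $\mathcal K$ is the component of the right terminal of $\ell$, and $z$ is either the left terminal or a separating vertex. Symmetrically, $\mathcal K$ is the component of the left terminal in $\ell'\omega-z$, and there $z$ is either the right terminal or a separating vertex. The two graphs induce the same subgraph on $\mathcal K\cup\{z\}$. Two cases remain.

*Case 1.* The vertex $z$ is the left terminal of $\ell$. Then a prefix of the word $\ell'\omega$ is identified with the letter $\ell^T$, so this prefix is $\ell'$. There are $\langle\ell^T,\ell'\rangle$ such patterns. Summing over the labels of $\mathcal K$ cancels the normalizations of $\ell$ and $\ell'$, and leaves $(1+o(1))(M_\omega)_{ij}$. This case has $i=j$ exactly when $\omega=\varnothing$.

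*Case 2.* We have $\ell=e$, and $z$ is its column vertex. Then $\mathcal K$ is a single vertex, which has degree one in $\ell'\omega$. Thus $\ell'=e$. Summing over its label leaves $(1+o(1))\sqrt{n/m}\,(M_{e\omega})_{ij}$.

(iv) We argue in the same way, with $\nu\ge0$ now counting the shared nonterminal vertices. By (4.2), a pattern contributes $O(n^{(\iota-\nu)/2})$, so it matters only if all these vertices are closed. Since $\alpha_0$ is prime, either $\nu=0$ or $\alpha_0$ is identified with some $\alpha_i$. These possibilities give the stated terms. $\square$

### 4.2 Symbols

Let $\mathcal F$ be the real Hilbert space generated by the diagrams and an orthogonal unit vector $\varnothing$, with inner product $\langle\cdot,\cdot\rangle$. Then
$$\mathcal F=\mathbb R\varnothing\oplus\mathcal G\oplus\mathcal P,$$
where $\mathcal G$ and $\mathcal P$ are the closed spans of the prime and of the parallel diagrams. Transposition is an isometric involution of each summand. We extend $M_x$ and $\xi_x$ linearly to finite combinations $x$.

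An equivariant sequence $U$ has the *symbol* $x\in\mathcal F$ if
$$\limsup_n\|U-M_{x'}\|_{(2)}\to0$$
as finite combinations $x'$ tend to $x$. Symbols respect linear combinations and transposition, and Lemma 4 (i) gives $\|U\|_{(2)}\to\|x\|$. We will use two descriptions of $\mathcal F$.

**Entrywise operations.** Let $(\mathsf g(x))_{x\in\mathcal G}$ be a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. For primes, $\langle\alpha_1\parallel\cdots\parallel\alpha_k,\ \alpha_1'\parallel\cdots\parallel\alpha_k'\rangle$ is the permanent of the matrix $(\langle\alpha_i,\alpha_j'\rangle)$. We may therefore identify $\alpha_1\parallel\cdots\parallel\alpha_k$ isometrically with the Wick product of $\mathsf g(\alpha_1),\dots,\mathsf g(\alpha_k)$ (see [11, Chapter 3]). In this identification, $\mathcal G$ is the first Wiener chaos, $\mathcal P$ is the sum of the chaoses of order at least two, and transposition is the substitution $\mathsf g(x)\mapsto\mathsf g(x^T)$.

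For $\chi:\mathbb R^k\to\mathbb R$, let $\chi[U^1,\dots,U^k]$ be the matrix with zero diagonal and off-diagonal entries $n^{-1/2}\chi(\sqrt nU^1_{ij},\dots,\sqrt nU^k_{ij})$.

**Proposition 5.** *Let $U^1,\dots,U^k$ have symbols $x_1,\dots,x_k\in\mathcal G$. Then $\mathbb E(U^i_{11})^2\to0$, and $(\sqrt nU^i_{12})_i$ converges in distribution, together with its second moments, to $(\mathsf g(x_i))_i$. If $\chi$ is Lipschitz and $\chi(\mathsf g(x_1),\dots,\mathsf g(x_k))$ is centered, then this variable is the symbol of $\chi[U^1,\dots,U^k]$.*

*Proof.* Suppose first that the $x_i$ are finite combinations and that $U^i=M_{x_i}$. Lemma 4 (iv) is the recursion for Wick products. By Lemma 4 (ii), Hölder's inequality and interpolation, its errors remain negligible after further multiplications. This proves the last assertion for polynomial $\chi$. Since $\mathbb E\xi_\alpha=0$, it also proves that all joint moments converge to the Gaussian ones.

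A Lipschitz function can be approximated by polynomials in $L^2$ of the limiting Gaussian law, and the mean square errors converge by uniform integrability. General symbols are then handled by approximation, using (4.1) and the Lipschitz property. At each approximation we subtract the Gaussian mean, which tends to zero. $\square$

**Spectral operations.** The inner product is multiplicative over the letters of a word. Thus $\mathcal F$ is also the full Fock space over $\mathbb Re\oplus\mathcal P$ (see [15, Lecture 7]). Let $l(x)$ be the operator that prepends $x$. For $p=p^T\in\mathcal P$, define
$$\mathbf p:=l(p)+l(p)^*,\qquad\mathbf c:=(1+\sqrt y\,l(e))(1+\sqrt y\,l(e))^*,\qquad\mathbf s:=\mathbf c^{1/2}.$$
Since $l(e)$ is an isometry, $\|\mathbf s-1\|\le\sqrt y$. Moreover, $\|\mathbf p\|\le2\|p\|$.

By Lemma 4 (iii), left multiplication by $\widetilde C:=\mathbb I+\sqrt yM_e$ and by $M_p$, for finite $p$, acts on symbols as $\mathbf c$ and $\mathbf p$. The errors are again controlled by Lemma 4 (ii), Hölder's inequality and interpolation. Consequently,
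$$\text{every polynomial }q(\widetilde C,M_p)\text{ has the symbol }q(\mathbf c,\mathbf p)\varnothing,\tag{4.3}$$
and the same holds with several elements $p$.

It follows that $\tau:=\langle\varnothing,\cdot\,\varnothing\rangle$ is a trace on the norm-closed algebra generated by these operators. Since $\widetilde C\approx ZZ^T/m$, the operator $\mathbf c$ has the Marchenko–Pastur law with parameter $y$. In particular, it has mean $1$ and variance $y$. For continuous functions $\mathbf a,\mathbf b$ of $\mathbf c$, the definitions give
$$\tau(\mathbf a\mathbf p\mathbf b\mathbf p)=\|p\|^2\,\tau(\mathbf a)\tau(\mathbf b).\tag{4.4}$$
Let $\Sigma:=\{p\in\mathcal P:p^T=p,\ \|p\|=1\}$, and let $[\cdot,\cdot]$ denote the commutator.

**Proposition 6.** *The matrix $S$ has the symbol $\mathbf s\varnothing$. If a symmetric matrix $P$ has the symbol $p\in\Sigma$ and $\theta\in\mathbb R$, then $S\exp(\theta[S,\operatorname{cl}_{[-2,2]}(P)])$ has the symbol $\mathbf s\exp(\theta[\mathbf s,\mathbf p])\varnothing$.*

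*Proof.* By (T5), both expressions are Lipschitz, in $P$ and in $p$ respectively. We may thus assume that $p$ is a finite combination and that $P=M_p$.

Since $\|W-Z/\sqrt m\|_F=\|\bar z\|$, (T5) also gives $S\approx\phi(\widetilde C)$. Here $\phi(x)$ is the projection of $\sqrt{\max\{x,0\}}$ onto $[s_-,2]$, so that $\phi(\mathbf c)=\mathbf s$. Both matrices are bounded, so their difference also tends to zero in $\|\cdot\|_{(4)}$.

By (4.3), the mean spectral distributions of $\widetilde C$ and $P$ converge in moments to those of $\mathbf c$ and $\mathbf p$. Let the polynomials $q_1$ and $q_2$ approximate $\phi$ and the identity within $\varepsilon$ on the respective limiting spectra. Then $q_1(\widetilde C)$ and $q_2(P)$ approximate $S$ and $\operatorname{cl}_{[-2,2]}(P)$ within $\varepsilon+o(1)$ in $\|\cdot\|_{(4)}$. This proves the first claim.

By Hölder's inequality and (T5), we may replace the commutator by the antisymmetric polynomial $\Omega:=[q_1(\widetilde C),q_2(P)]$, at the cost of an error $O(\varepsilon)+o(1)$ in $\|\cdot\|_{(2)}$. The moments of $\Omega$ converge to those of a bounded operator. Hence $\exp(\theta\Omega)$ is approximated in $\|\cdot\|_{(4)}$ by its Taylor polynomials, to which (4.3) applies. Letting $\varepsilon\to0$ completes the proof. $\square$

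## 5 A factorization with $n$ columns

### 5.1 A contraction in the limit space

In this subsection $y\in(0,1)$. We set $a:=\tau(\mathbf s)$ and $v:=1-a^2$.

**Lemma 7.** *We have $y/4\le v<0.28$, and $v\to0$ as $y\to0$.*

*Proof.* Let $c_k:=4^{-k}\binom{2k}k$. The Marchenko–Pastur density and the binomial series give
$$a=\frac2\pi\int_0^\pi\frac{\sin^2\phi\,d\phi}{|1+\sqrt y\,e^{i\phi}|}=1-\sum_{k\ge1}(c_{k-1}c_{k+1}-c_k^2)y^k=1-\frac y8-\frac{y^2}{64}-\cdots.$$
All coefficients $c_{k-1}c_{k+1}-c_k^2$ are positive, because $c_{k+1}/c_k$ increases. Hence $a$ is at least its value $8/(3\pi)$ at $y=1$. Moreover, $a^2\le(1-y/8-y^2/64)^2\le1-y/4$. $\square$

For $p\in\Sigma$ and $0\le\theta\le0.13$, let $\mathbf k:=[\mathbf s,\mathbf p]$. The vector $\mathbf se^{\theta\mathbf k}\varnothing$ lies in the closed span of the words in $e$ and $p$. All these words, except $\varnothing$ and $p$, belong to $\mathcal G$. Therefore
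$$\mathbf se^{\theta\mathbf k}\varnothing=a_\theta\varnothing+\beta_\theta p+\Gamma(p),\qquad\text{where }\Gamma(p)\in\mathcal G.\tag{5.1}$$
Let $\Gamma^\pm(p):=(\Gamma(p)\pm\Gamma(p)^T)/2$. The numbers $a_\theta$, $\beta_\theta$ and $\|\Gamma^\pm(p)\|$ are continuous in $\theta$. They do not depend on $p$, since replacing $p$ by $p'\in\Sigma$ in all words is an isometry that commutes with transposition.

**Lemma 8.** *For $p,p'\in\Sigma$ and $0\le\theta\le0.13$, we have $a_\theta>0$ and*
$$\|\Gamma(p)\|^2\le1.034\,v,\qquad\beta_\theta\ge0.954\,\theta v,\qquad\|\Gamma(p)-\Gamma(p')\|^2\le8\theta^2v\,\|p-p'\|^2.$$

*Proof.* We have $\|\mathbf k\|\le2\|\mathbf s-1\|\,\|\mathbf p\|\le4$. By (4.4), the Cauchy–Schwarz inequality and Lemma 7,
$$\tau(|\mathbf k|^2)=2v\qquad\text{and}\qquad\tau(\mathbf s|\mathbf k|^2)=\tau(\mathbf s^3)-a\le\sqrt{vy}\le2v.$$
Replacing $p$ by $-p$ shows that $a_\theta=\tau(\mathbf s\cos(\theta|\mathbf k|))$ and $\beta_\theta=\tau(\mathbf p\mathbf s\sinh(\theta\mathbf k))$. Thus $0\le a-a_\theta\le\theta^2v$. The vector in (5.1) has norm one, so
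$$\|\Gamma(p)\|^2\le1-a_\theta^2\le(1+2\theta^2)v.$$
The antisymmetric part of $\mathbf p\mathbf s$ is $-\mathbf k/2$. Hence
$$\beta_\theta=\tfrac12\tau\big(|\mathbf k|\sin(\theta|\mathbf k|)\big)\ge\theta v\big(1-\tfrac{16}6\theta^2\big).$$
Finally, Duhamel's formula, the trace property and (4.4) give
$$\|\mathbf s(e^{\theta\mathbf k}-e^{\theta\mathbf k'})\varnothing\|\le2\theta\,\|[\mathbf s,\mathbf p-\mathbf p']\varnothing\|=2\theta\sqrt{2v}\,\|p-p'\|.$$
Projecting onto $\mathcal G$ yields the last estimate. $\square$

We now choose an entrywise function that removes the lower tail of $\Gamma(p)$, and tune $\theta$ so that the rotation in (5.1) produces a correction of exactly the required size.

**Lemma 9.** *Assume that $\kappa\ge1.31$, or that $y\le y_0(\kappa)$ for a suitable $y_0(\kappa)>0$. Then there exist $\theta\in(0,0.13]$, $b'\in(0,\kappa)$ and a Lipschitz function $\chi:\mathbb R^2\to\mathbb R$, even in its second variable, such that*

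(i) *$x_+\pm x_-+\chi(x_+,x_-)\ge-b'$ for all $x_+,x_-\in\mathbb R$;*

(ii) *$\mathcal T(p):=\beta_\theta^{-1}\chi\big(\mathsf g(\Gamma^+(p)),\mathsf g(\Gamma^-(p))\big)$ defines a strict contraction of $\Sigma$ into itself.*

*Proof.* Let $I_k(t):=\mathbb E[(\zeta-t)^k;\zeta>t]$ and $\gamma:=\sqrt{1.034\,v}$. We first find $b>0$ such that $t:=b/\gamma$ and $\bar\eta:=2I_0(t)$ satisfy
$$\gamma\sqrt{2I_2(t)}\le0.124(1-\bar\eta)v,\qquad8.8\,\bar\eta<(1-\bar\eta)^2v,\qquad b+2\gamma I_1(t)<\kappa(1-\bar\eta).\tag{5.2}$$
For any $\kappa>0$, the choice $b=\kappa/2$ works when $y$, and thus $v$, is small enough.

For $\kappa\ge1.31$ we take $b=1.281$. We use the values
$$I_0(2.38)<0.0087,\qquad I_1(2.38)<0.0029,\qquad I_2(2.38)<0.0018.$$
For $v=0.28$ we have $\gamma<0.5381$, $t>2.38$ and $\bar\eta<0.0174$. The three inequalities in (5.2) then follow from $0.0323<0.0341$, $0.154<0.270$ and $1.2842<1.2872$.

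For $v=0.28/x^2$ with $x\ge1$, the number $\gamma$ is divided by $x$ and $t$ is multiplied by $x$. Since
$$I_k(t)=(2\pi)^{-1/2}e^{-t^2/2}\int_0^\infty r^ke^{-tr-r^2/2}\,dr,$$
we have $I_k(tx)\le x^{-2}I_k(t)$ for $t\ge2$. So (5.2) persists, and by Lemma 7 it holds for every $y\in(0,1)$.

The variables $\zeta_\pm:=\mathsf g(\Gamma^\pm(p))$ are independent, and their laws depend only on $\theta$. Taking expectations at $(\zeta_+,\zeta_-)$, define
$$\psi(x_+,x_-):=\max\{|x_-|-x_+-b,\,0\},\qquad\eta:=\mathbb P(\psi>0),\qquad\chi:=\frac{\psi-\mathbb E\psi+\eta x_+}{1-\eta}.$$
By Lemma 8, both $\zeta_+\pm\zeta_-$ have variance at most $\gamma^2$. Hence
$$\eta\le\bar\eta,\qquad\mathbb E\psi\le2\gamma I_1(t),\qquad\mathbb E\psi^2\le2\gamma^2I_2(t).$$
Moreover,
$$x_++\chi=\frac{x_++\psi-\mathbb E\psi}{1-\eta}\ge|x_-|-b',\qquad\text{where }b':=\frac{b+\mathbb E\psi}{1-\eta}.$$
By (5.2), $b'<\kappa$. This gives (i).

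Gaussian integration by parts and the evenness in $x_-$ show that $(1-\eta)\chi$ is the orthogonal projection of $\psi$ onto the complement of $1,\zeta_+,\zeta_-$. Thus $\chi(\zeta_+,\zeta_-)$ is a symmetric element of $\mathcal P$. Its norm is continuous in $\theta$ and is at most $\gamma\sqrt{2I_2(t)}/(1-\bar\eta)$. At $\theta=0$ this norm is positive, while $\beta_0=0$. At $\theta=0.13$ it is at most $\beta_\theta$, by Lemma 8 and (5.2). We can therefore fix $\theta\in(0,0.13]$ for which it equals $\beta_\theta$. Then $\mathcal T$ maps $\Sigma$ into $\Sigma$.

Let $\zeta_\pm'$ correspond to $p'\in\Sigma$. The pairs $(\zeta_+,\zeta_+')$ and $(\zeta_-,\zeta_-')$ are independent; denote their correlations by $r_+$ and $r_-$. We expand $\chi$ in Hermite polynomials and use $1-r_+^kr_-^l\le k(1-r_+)+l(1-r_-)$. This yields
$$\mathbb E\big(\chi(\zeta_+,\zeta_-)-\chi(\zeta_+',\zeta_-')\big)^2\le\sum_\pm\mathbb E(\partial_\pm\chi)^2\,\|\Gamma^\pm(p)-\Gamma^\pm(p')\|^2.$$
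A degenerate variable can simply be omitted here. Both $\mathbb E(\partial_\pm\chi)^2$ are at most $\eta/(1-\eta)^2$. By Lemma 8,
$$\|\mathcal T(p)-\mathcal T(p')\|^2\le\frac{8.8\,\bar\eta}{(1-\bar\eta)^2v}\,\|p-p'\|^2,$$
and the coefficient is less than one by (5.2). $\square$

### 5.2 An iteration with rotation and clipping steps

The map $\mathcal T$ is the limit of one step of the following scheme.

**Algorithm 1.** Let $y\in(0,1)$, and let $\theta$ and $\chi$ be as in Lemma 9.

*Input:* the matrix $S$ and $P_0:=\chi_0[S-a\mathbb I]$, where
$$\chi_0(x):=\frac{|x|/\sqrt v-\sqrt{2/\pi}}{\sqrt{1-2/\pi}}.$$

*Main iterate:* For $k\ge0$ compute
$$Q_k:=\exp\big(\theta[S,\operatorname{cl}_{[-2,2]}(P_k)]\big),\tag{5.3a}$$
$$\Gamma_k:=SQ_k-a_\theta\mathbb I-\beta_\theta P_k,\tag{5.3b}$$
$$P_{k+1}:=\beta_\theta^{-1}\chi\big[\tfrac12(\Gamma_k+\Gamma_k^T),\tfrac12(\Gamma_k-\Gamma_k^T)\big].\tag{5.3c}$$

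*Output:* the orthogonal matrices $Q_k$.

**Proposition 10.** *Let $y\in[0,1)$, and assume that $\kappa\ge1.31$ or $y\le y_0(\kappa)$. There exists $b'<\kappa$ with the following property. For all $\delta,\varepsilon>0$ there exist an admissible orthogonal matrix $Q$ and a random matrix $N$ such that, with high probability,*
$$\|N\|_2\le\varepsilon\qquad\text{and}\qquad\sqrt n\,(SQ+N)\ge-b'-\delta.$$

*Proof.* If $y=0$, take $b'=0$, $Q=\mathbb I$ and $N=\mathbb I-S$, and use Lemma 1 (i).

Let $y>0$, and take $b'$ from Lemma 9. Every $P_k$ is symmetric. The matrices multiplied in (5.3) have spectral norm at most $2$. Thus (T5) shows that $P_k$, $Q_k$ and $\Gamma_k$ are admissible with constants at most $c^{k+1}$.

The symbol of $S-a\mathbb I$ belongs to $\mathcal G$ and has norm $\sqrt v$. By Proposition 5, $P_0$ has a symbol $p_0\in\Sigma$. By induction, Propositions 5 and 6 show that $P_k$ has the symbol $p_k:=\mathcal T^k(p_0)$, and that $\Gamma_k$ has the symbol $\Gamma(p_k)$. By Lemmas 8 and 9, the matrix
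$$U:=\Gamma_{k+1}-\Gamma_k$$
therefore has a symbol in $\mathcal G$ of norm at most $c\rho^k$, for some $\rho\in(0,1)$.

We apply Proposition 5 and Lemma 3, with $\delta/4$ in place of $\delta$. This gives $U=F-N$ with
$$|F|_\infty\le\tfrac34\delta+o(1)\qquad\text{and}\qquad\|N\|_2\le c^{k+1}\exp(-c'\delta^2\rho^{-2k})+o(1),$$
where $c,c'>0$ do not depend on $k$. The Gaussian tail decays doubly exponentially in $k$, so it dominates the growth of the Lipschitz constants. We fix $k$, independently of $n$, such that $\|N\|_2\le\varepsilon$ with high probability. By (5.3b),
$$SQ_{k+1}+N=(a_\theta\mathbb I+\Gamma_k+\beta_\theta P_{k+1})+F.$$
The off-diagonal entries of the matrix in parentheses are at least $-b'/\sqrt n$, by (5.3c) and Lemma 9 (i). Its diagonal entries converge uniformly in probability to $a_\theta>0$, by Proposition 5 and Lemma 1 (iii). We take $Q:=Q_{k+1}$. $\square$

We can now prove the main result.

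**Theorem 11.** *Let $A$ be given by (2.1), where $f:\mathbb R\to\mathbb R_+$ is Lipschitz and nonconstant and $n/m\to y\in[0,1)$. Assume that one of the following conditions holds:*

(i) $\kappa\ge1.31$;

(ii) $y\le y_0(\kappa)$, *where $y_0(\kappa)>0$ depends only on $\kappa$.*

*Then there exists $c>0$ such that, with high probability, $A$ is positive definite and $A=XX^T$ for some $X\in\mathbb R^{n\times n}$ with all entries at least $c\sqrt{m/n}$. In particular, with high probability,*
$$\operatorname{cpr}(A)=\operatorname{cpr}^+(A)=n.$$

*Proof.* Take $b'$ from Proposition 10, and set
$$\delta:=\min\{1,(\kappa-b')/3\},\qquad K:=\max\{\kappa+1,s_-^{-2}\},\qquad\varepsilon:=\frac{\min\{1,c_K\delta^4\}}{3\sqrt K}.$$
Let $Q$ and $N$ be the corresponding matrices, and let $Y:=SQ$. All statements below hold with high probability. By Lemma 1, $YY^T=C$, and the decomposition (2.2) meets the assumptions of Theorem 2.

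We first incorporate $uu^T$ without adding a column. Let $h:=Y^{-1}u$. Its norm is of order $\sqrt n$. The matrices $Y$ and $Y^{-1}$ are bounded and admissible, so Lemma 1 gives
$$\|Yw\|_\infty=O(n^{-1/2}\log n)\qquad\text{and}\qquad\|h\|_\infty/\|h\|=O(n^{-1/2}\log n).\tag{5.4}$$
Choose the sign in $q:=\pm h/\|h\|$ so that $\langle q,w\rangle\le0$, and set
$$\vartheta:=\frac{\sqrt{1+\|h\|^2}\mp1}{\|h\|}=1+o(1).$$
The matrix $\mathbb I+\vartheta hq^T$ is symmetric, and its square is $\mathbb I+hh^T$. Thus $X_1:=Y+\vartheta uq^T$ satisfies $X_1X_1^T=\widehat A$.

Let $z:=q-w$, so that $\|z\|^2\ge2$. The reflection $\mathbb I-2zz^T/\|z\|^2$ maps $q$ to $w$. Multiplying $X_1$ by it on the right gives another factor of $\widehat A$, namely
$$X_2=Y-\frac{2(Yz)z^T}{\|z\|^2}+\vartheta uw^T.$$
By (5.4) and $Yq=\pm u/\|h\|$, both $\|z\|_\infty$ and $\|Yz\|_\infty$ are $O(n^{-1/2}\log n)$. Consequently,
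$$|X_2-Y-\kappa\,\mathbf j_nw^T|_\infty=o(1).$$

Now set $X_0:=X_2+N$. Then
$$\sqrt nX_0\ge\kappa-b'-\delta-o(1)\ge\delta.$$
The matrix $\widehat A^{-1/2}X_2$ is orthogonal, and $\|\widehat A^{-1/2}N\|_2\le\sqrt K\varepsilon\le1$. Hence the defect of $X_0$ with respect to $\widehat A$ is at most $3\sqrt K\varepsilon\le c_K\delta^4$. Theorem 2 provides a square factor of $\widehat A$ with entries at least $\delta/(2\sqrt n)$. Multiplying it by $\sigma\sqrt m$ completes the proof. $\square$

### 5.3 Some particular instances

**Example 1.** For $f(x)=|x|$ we have $\kappa=\sqrt{2/(\pi-2)}>1.32$. Thus the matrices (1.1) have cp-rank $n$ with high probability. The same is true if $2n$ is replaced by $\lceil\lambda n\rceil$ for any fixed $\lambda>1$.

**Example 2.** If $f$ is the standard normal distribution function, then the entries of $B$ are uniform on $[0,1]$ and $\kappa=\sqrt3$. The same conclusions hold.

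The optimization model of [6] consists in minimizing $\Psi:=\mathcal E+\delta_{\mathcal D}$, where $\delta_{\mathcal D}$ is the indicator function of $\mathcal D$ and
$$\mathcal E(X):=\tfrac12\|A-XX^T\|_F^2,\qquad\mathcal D:=\{X\in\mathbb R_+^{n\times r}:\|X\|_F^2\le\operatorname{trace}(A)\}.$$

**Corollary 12.** *Under the assumptions of Theorem 11, the following holds with high probability, simultaneously for all $r\ge n$. The minimum of $\Psi$ is zero, and it is attained at an entrywise positive matrix at which $\Psi$ has the Łojasiewicz property with exponent $1/2$.*

*Proof.* Replace one column $x$ of the factor in Theorem 11 by $r-n+1$ copies of $x/\sqrt{r-n+1}$. This gives a positive minimizer $X_*$ of rank $n$.

For $X\in\mathcal D$ near $X_*$, every subgradient of $\Psi$ has the form $2(XX^T-A+\nu\mathbb I)X$, where $\nu=0$ unless $\operatorname{trace}(XX^T-A)=0$. Its Frobenius norm is therefore at least
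$$2\sigma_{\min}(X)\,\|XX^T-A\|_F=2\sigma_{\min}(X)\sqrt{2\Psi(X)}.\qquad\square$$

## 6 Further perspectives

We have made no attempt to optimize the constant $1.31$, and we do not know whether any condition on $\kappa$ is needed when $B$ is nonnegative. The proof does not use the nonnegativity of $f$ beyond $\mu>0$, so small values of $\kappa$ may call for a different argument.

Theorem 11 also leaves out the window $m=n+o(n)$, in which $C$ is ill-conditioned. There the trivial bound $\operatorname{cpr}(A)\le m$ is already of the form $n+o(n)$, but we do not determine the exact value.

Finally, Corollary 12 shows that the choice $r=1.5n+1$ in [6] is feasible with high probability, and that $r=n$ is feasible as well. It remains open whether a randomly initialized projected gradient method reaches a global minimizer at these widths.
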